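\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\FO}{\mathrm{FO}^2}
\newcommand{\FOmod}{\mathrm{FO}^2_{\mathrm{mod}}}
\newcommand{\CEXP}{\mathrm{C}_{=}\mathrm{EXP}}
\newcommand{\WFOMC}{\operatorname{WFOMC}}
\newcommand{\wt}{\operatorname{wt}}

\title{Deciding Equality of Model Counts and Count Distributions in 2-Variable Logic Using DFT}
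\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that it is decidable, and $\CEXP$-complete, whether two sentences of 2-variable logic (with equality, without counting quantifiers) have the same number of models on every finite domain. For non-negative weights, two such sentences have the same weighted counts exactly when four elementary rules lead to the same canonical form. Equality stays decidable for algebraic complex weights, and for count distributions of 2-variable Markov logic networks with rational weights. The proof applies a Galois automorphism to a discrete Fourier transform over the $\ell$-adic numbers. Cardinality constraints make the problem undecidable, and the case of function constraints is left open.
\end{abstract}

\section{Introduction}

Inference in Markov logic networks (MLNs, \citealp{RD06}) reduces to weighted first-order model counting. For the 2-variable fragment $\FO$, the count on a domain of size $n$ can be computed in time polynomial in $n$ \citep{VdB11,VMD14}. Using complex weights and the discrete Fourier transform (DFT), \citet{Kuz20} computed whole {\em count distributions} of 2-variable MLNs, and thereby handled cardinality and function constraints. This extended a result of \citet{KL18} and led to algorithms for counting and modulo quantifiers \citep{Kuz21,Sun26}.

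These algorithms treat one domain size at a time, whereas a sentence or an MLN describes all sizes at once. Can we tell whether two descriptions give the same numbers for {\em every} $n$? The question arises whenever one encoding is to be replaced by another. It also arises in the work of \citet{Sva23}, who catalogue counting sequences of 2-variable sentences and discard duplicates using sufficient conditions such as isomorphism of cell graphs. To our knowledge, no necessary and sufficient condition was known for $\FO$, nor was the question known to be decidable. The counts are multiple sums that mix multinomial coefficients with terms such as $2^{k_1k_2}$, and existential quantifiers give these terms both signs. One has to exclude cancellations that happen only for the particular numbers involved.

In this paper we determine all linear relations between such sums (Theorem~\ref{thm:patterns}). This has the following consequences.
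\begin{itemize}
\item Two $\FO$ sentences with non-negative weights have the same counts for all $n$ if and only if they have the same {\em canonical form} (Theorem~\ref{thm:canonical}).
\item Every polynomial identity between weighted counts is decidable, also with modulo quantifiers and algebraic complex weights (Theorem~\ref{thm:decide}). So is equality of count distributions of 2-variable MLNs with rational weights (Corollary~\ref{cor:mln}).
\item Equality of unweighted counts of $\FO$ sentences is $\CEXP$-complete (Theorem~\ref{thm:complexity}).
\end{itemize}
None of these results allows function constraints, counting quantifiers or cardinality constraints. With cardinality constraints the problem is undecidable (Proposition~\ref{prop:cardinality}).

The sums in question count homomorphisms from cliques to a weighted graph. A twin-free weighted graph is known to be determined by the homomorphism counts from {\em all} graphs \citep{Lov06,CG21}. We obtain that, for positive edge weights, cliques alone suffice (Corollary~\ref{cor:cliques}). \citet{BCGR19} studied indistinguishability by cliques for simple graphs, where only finitely many counts are non-zero, and proved it $\mathrm{C}_=\mathrm{P}$-complete.

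The main step is Lemma~\ref{lem:power}. Along the domain sizes $a\ell^e$, for a prime $\ell$, the counts converge $\ell$-adically, and the DFT expresses the limit through roots of unity. A Galois automorphism then turns an identity for given edge weights into an identity for their $u$-th powers. The ingredients are familiar from the theory of Gauss and Jacobi sums \citep{Was97}, and the study of model counts through congruences goes back to \citet{BS81}.

\section{Background}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $(n)_h=n(n-1)\cdots(n-h+1)$, and we put $0^0=1$. For vectors indexed by a finite set, $|\bk|=\sum_i k_i$, $\bz^{\bk}=\prod_i z_i^{k_i}$ and $\langle\bv,\bz\rangle=\sum_i v_iz_i$ (without conjugation). The multinomial coefficient is $\binom{n}{\bk}$, and $\mu_L$ is the group of $L$-th roots of unity.

\subsection{Discrete Fourier Transform}\label{sec:dft}

Let $g$ be a function on $(\Z/L)^V$ with values in a field of characteristic zero that contains $\mu_L$. Fourier inversion and the multinomial theorem give
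\begin{equation}\label{eq:dft}
\sum_{\bk\in\N^V:\,|\bk|=n}\binom{n}{\bk}\bv^{\bk}g(\bk)
= L^{-|V|}\sum_{\bm\in(\Z/L)^V}\ \sum_{\bz\in\mu_L^V} g(\bm)\,\bz^{-\bm}\,\langle\bv,\bz\rangle^n .
\end{equation}
We call a function on $\N^d$ {\em $L$-simple} if it depends only on the residues of its arguments modulo $L$ and on which of them are zero. Every $L$-simple function is a linear combination of the functions $\bm\mapsto\bz^{\bm}$ with $\bz\in(\{0\}\cup\mu_L)^d$. Indeed, for $d=1$ it is a periodic function plus a multiple of $0^m$, and the general case follows by taking products.

\subsection{Facts from Number Theory}\label{sec:nt}

Let $\ell$ be an odd prime, and let $\Z_\ell\subseteq\Q_\ell$ be the $\ell$-adic integers and numbers. The ring $\Z_\ell$ contains $\mu_{\ell-1}$. For $x\in\Z_\ell$, the limit $\chi(x)=\lim_{e\to\infty}x^{\ell^e}$ exists. The {\em Teichm\"uller map} $\chi$ is multiplicative, sends units to $\mu_{\ell-1}$ and non-units to $0$, and satisfies $\chi(x)\equiv x \pmod\ell$.

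A number field $K$ embeds into $\Q_\ell$ for each of the infinitely many primes $\ell$ that split completely in it. A given non-zero element of $K$ becomes a unit of $\Z_\ell$ for all but finitely many of these primes. In particular, an element that is $0$ modulo $\ell$ for infinitely many of them is zero. We also use the theorems of Kronecker--Weber and Chebotarev.

To pass from algebraic to arbitrary complex weights we use the following {\em specialization theorem} \citep{Rum88,CZ02}. Let $R$ be a finitely generated subring of $\C$, let $0\neq S\in R$, and let $\Lambda$ be a finitely generated torsion-free group of units of $R$. Then there is a ring homomorphism $R\to\overline{\Q}$ that is injective on $\Lambda$ and does not send $S$ to zero.

\subsection{Weighted First-Order Model Counting}

An $\FO$ formula is built from unary and binary predicates, equality, the variables $x$ and $y$, the connectives, and the quantifiers $\exists$ and $\forall$. The logic $\FOmod$ also has the quantifiers ``the number of witnesses is $a$ modulo $b$''. A possible world $\omega$ on the domain $\Delta=[n]$, $n\geq1$, assigns truth values to the ground atoms. Each predicate has one weight for its true atoms and one for its false atoms, and the weight of $\omega$ is the product over all ground atoms. We write $\WFOMC(\Gamma,n)$ for the total weight of the worlds that satisfy the sentence $\Gamma$, leaving the weights implicit.

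\subsection{Markov Logic Networks and Count Distributions}

A 2-variable MLN $\Phi$ is a finite set of pairs $(\alpha,\theta)$, where $\alpha$ is an $\FO$ formula and $\theta\in\mathbb{R}\cup\{+\infty\}$. Let $N(\alpha,\omega)$ count the true groundings of $\alpha$ in $\omega$. A world is excluded if it falsifies a grounding of a formula with infinite weight. Any other world has probability proportional to $\exp\sum\theta N(\alpha,\omega)$, where the sum is over the formulas with finite weights. The MLN is {\em defined} on $[n]$ if some world is not excluded. For a list $\Psi=(\beta_1,\dots,\beta_d)$ of $\FO$ formulas, the {\em count distribution} $q_{\Psi,\Phi}$ is the law of the vector $(N(\beta_1,\omega),\dots,N(\beta_d,\omega))$ \citep{Kuz20}.

\subsection{Cell Graphs}

\begin{definition}[Cell graph, cf.\ \citealp{vBK21}]
A cell graph $H=(V,\bw,r)$ consists of a finite set $V$ of cells, vertex weights $w_i\in\C$, and edge weights $r_{ij}=r_{ji}\in\C$ for all $i,j\in V$, including $i=j$. For $\varphi:[n]\to V$ we put
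$$\wt_H(\varphi)=\prod_{s}w_{\varphi(s)}\prod_{s<t}r_{\varphi(s)\varphi(t)},\qquad Z_H(n)=\sum_{\varphi:[n]\to V}\wt_H(\varphi).$$
We call $H$ {\em full} if no $r_{ij}$ is zero.
\end{definition}

We allow $V=\emptyset$, and $Z_H(0)=1$ for every $H$. The next lemma is essentially known \citep{VMD14,Bea15}. We prove it because the signs of the weights will matter.

\begin{lemma}\label{lem:cells}
From a weighted $\FOmod$ sentence $\Gamma$ one can compute a cell graph $H$ with $Z_H(n)=\WFOMC(\Gamma,n)$ for all $n\geq1$. Its weights are polynomials in the weights of the predicates, with coefficients in a cyclotomic field. If $\Gamma$ is in $\FO$, the coefficients are integers, those of the edge weights are non-negative, and the construction takes exponential time.
\end{lemma}
\begin{proof}
Write $\forall$ as $\neg\exists\neg$. Repeatedly replace an innermost quantified subformula $Q_jy\,\psi_j(x,y)$ by $A_j(x)$, where $A_j$ is a new predicate with both weights $1$ (and symmetrically when $x$ is quantified). Every world has exactly one expansion that satisfies all the definitions $\forall x\,(A_j(x)\Leftrightarrow Q_jy\,\psi_j(x,y))$. In it, $\Gamma$ is equivalent to $\forall x\,\psi_0(x)$ for a quantifier-free $\psi_0$.

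For an element $s$, let $m_j(s)$ be the number of $t$ with $\psi_j(s,t)$. Given the truth value of $A_j(s)$, the indicator that the $j$-th definition holds at $s$ is an $L$-simple function of $m_j(s)$ for some $L$. It therefore equals $\sum_z\lambda_j(A_j(s),z)\,z^{m_j(s)}$, with $z$ ranging over $\{0\}\cup\mu_L$. For $Q_j=\exists$ it is $1^{m}-0^{m}$ or $0^m$.

Expand the product of these indicators over all $s$ and $j$. A cell is a pair $(\tau,\bz)$, where $\tau$ is a truth assignment to the atoms in the single variable $x$ that satisfies $\psi_0$, and $\bz$ holds one choice of $z$ for each $j$. With $[\cdot]$ for truth values, the weights are
$$w_{(\tau,\bz)}=\mathrm{weight}(\tau)\prod_j\lambda_j(\tau(A_j),z_j)\,z_j^{[\psi_j(x,x)]},\qquad
r_{(\tau,\bz)(\tau',\bz')}=\sum_\eta\mathrm{weight}(\eta)\prod_jz_j^{[\psi_j(x,y)]}(z'_j)^{[\psi_j(y,x)]}.$$
Here $\eta$ ranges over the truth assignments to the atoms $R(x,y)$ and $R(y,x)$, and the formulas in the second product are evaluated under $\tau(x)$, $\tau'(y)$, $\eta$ and $x\neq y$. All claims can be read off these expressions.
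\end{proof}

\begin{definition}[Combination]
A combination $\cC$ is a finite list of terms $(c,h,H)$, where $c\in\C$, $h\in\N$ and $H$ is a full cell graph. We put
$$Z_\cC(n)=\sum_{(c,h,H)\in\cC:\ h\leq n}c\,(n)_h\,Z_H(n-h).$$
\end{definition}

\begin{lemma}\label{lem:zeros}
For every cell graph $H$ one can compute a combination $\cC$ with $Z_\cC=Z_H$ whose edge weights are among those of $H$.
\end{lemma}
\begin{proof}
Let $V_0=\{i:r_{ii}=0\}$. A map of non-zero weight uses the cells of some $A\subseteq V_0$ once each, and the rest of its image is a set $J$ such that $r$ has no zero on $J\times J$. The cells of $A$ can be placed in $(n)_{|A|}$ ways. We enforce that all of $J$ is used by inclusion--exclusion. This gives, for all such $A$ and $J$ and all $I\subseteq J$, a term with
$$c=(-1)^{|J\setminus I|}\prod_{a\in A}w_a\prod_{\{a,a'\}\subseteq A,\ a\neq a'}r_{aa'},\qquad h=|A|.$$
Its graph has the cells $I$, the vertex weights $w_i\prod_{a\in A}r_{ia}$, and the edge weights of $H$.
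\end{proof}

\section{Linear Relations Between Counting Sequences}

In this section we show that if $Z_\cC$ vanishes, then the cancellation already takes place among maps that have the same edge weight on every pair of positions, up to roots of unity.

\begin{definition}[Pattern]
Let $H$ be full and $m\geq1$. The pattern of $\varphi:[m]\to V$ is the $m\times m$ matrix $(r_{\varphi(s)\varphi(t)})_{s,t}$, diagonal included, with entries taken in $\C^\times$ modulo roots of unity. For a combination $\cC$, a number $h$ and a pattern $P$, the {\em pattern sum} is
$$S(h,P)=\sum_{(c,h,H)\in\cC}c\sum_{\varphi\text{ with pattern }P}\wt_H(\varphi),$$
where the outer sum is over the terms with the given $h$.
\end{definition}

\begin{theorem}\label{thm:patterns}
Let $\cC$ be a combination with arbitrary complex weights. Then $Z_\cC(n)=0$ for all sufficiently large $n$ if and only if all pattern sums of $\cC$ are zero. In that case $Z_\cC(n)=0$ for every $n$ that exceeds all the numbers $h$ in $\cC$.
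\end{theorem}

The ``if'' part and the last claim follow by summing $S(h,P)$ over the patterns of size $n-h$. For the converse, we first make the exponents homogeneous. For a full graph $H$, choose square roots $\rho_{ij}=\rho_{ji}$ of the $r_{ij}$. Put $v_i=w_i/\rho_{ii}$ and
$$E_H(\bk)=\prod_{i,j\in V}\rho_{ij}^{k_ik_j},\qquad Z^{(u)}_H(n)=\sum_{|\bk|=n}\binom{n}{\bk}\bv^{\bk}E_H(\bk)^u,$$
where the product is over ordered pairs. A map that uses each cell $i$ exactly $k_i$ times has weight $\bv^\bk E_H(\bk)$, so $Z_H=Z_H^{(1)}$.

\subsection{Limits of Model Counts and Their DFT}

Let $\ell$ be an odd prime and $L=\ell-1$. In this subsection the $v_i$ lie in $\Z_\ell$ and the $\rho_{ij}$ are units of $\Z_\ell$. Then $\chi(E_H(\bk))$ depends only on $\bk$ modulo $L$. For positive integers $a$ and $u$ we define
$$G_H(a,u)=L^{-|V|}\sum_{\bm\in(\Z/L)^V}\ \sum_{\bz\in\mu_L^V}\chi(E_H(\bm))^u\,\bz^{-\bm}\,\chi(\langle\bv,\bz\rangle)^a .$$
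Every summand is zero or a root of unity. So $G_H(a,u)$ lies in the subfield $\Q(\mu_L)$ of $\Q_\ell$.

\begin{lemma}\label{lem:limit}
For all positive integers $a$ and $u$:
\begin{enumerate}
\item[(a)] $Z_H(a\ell^e)\to G_H(a,1)$ in $\Z_\ell$ as $e\to\infty$;
\item[(b)] $G_H(a,u)\equiv Z_H^{(u)}(a)\pmod\ell$;
\item[(c)] if $u'>0$, $uu'\equiv1\pmod L$, and $\sigma$ is the automorphism of $\Q(\mu_L)$ with $\sigma(\zeta)=\zeta^{u'}$ for $\zeta\in\mu_L$, then $\sigma(G_H(au,1))=G_H(a,u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $n=a\ell^e$ and $|\bk|=n$. Write $\bk=\ell^d\bk'$, where some $k'_i$ is prime to $\ell$. The coefficient $\binom n\bk$ is $n/k_i$ times an integer, so its $\ell$-adic valuation is at least $e-d$. Since $E_H(\bk)=E_H(\bk')^{\ell^{2d}}$, we have $E_H(\bk)\equiv\chi(E_H(\bk))$ modulo $\ell^{2d+1}$. Hence replacing $E_H$ by $\chi\circ E_H$ changes $Z_H(n)$ by a multiple of $\ell^{e}$. Now apply (\ref{eq:dft}) with $g=\chi\circ E_H$, and use $\langle\bv,\bz\rangle^{a\ell^e}\to\chi(\langle\bv,\bz\rangle)^a$.

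(b) Apply (\ref{eq:dft}) with $n=a$ and $g=(\chi\circ E_H)^u$. As $\chi(x)\equiv x$ and $L$ is a unit, the left side is congruent to $Z^{(u)}_H(a)$ and the right side to $G_H(a,u)$.

(c) The automorphism raises each summand of $G_H(au,1)$ to the power $u'$, which gives
$$\chi(E_H(\bm))^{u'}\,\bz^{-u'\bm}\,\chi(\langle\bv,\bz\rangle)^{a}.$$
Substitute $\bm=u\bm'$, which permutes $(\Z/L)^V$. The second factor becomes $\bz^{-\bm'}$. By homogeneity, the first becomes $\chi(E_H(\bm'))^{u^2u'}=\chi(E_H(\bm'))^{u}$.
\end{proof}

\subsection{Raising the Edge Weights to Powers}

For the next two lemmas, let $\cC$ be a non-empty combination with {\em algebraic} coefficients and weights such that $Z_\cC(n)=0$ for all large $n$. Let $h_0$ be the least $h$ in $\cC$, and let $\cC_0$ be the list of pairs $(c,H)$ from the terms with $h=h_0$.

Let $K$ be a finite Galois extension of $\Q$ that contains all the numbers $c$, $v_i$ and $\rho_{ij}$ of $\cC$. By the Kronecker--Weber theorem, there is an even $f$ such that every subfield of $K$ that is abelian over $\Q$ lies in $\Q(\mu_f)$. In particular, all roots of unity in $K$ belong to $\mu_f$. Call an odd prime $\ell$ {\em good} if it splits completely in $K$ and, under a chosen embedding $K\subseteq\Q_\ell$, all $c$ and $v_i$ are in $\Z_\ell$ and all $\rho_{ij}$ are units. All but finitely many completely split primes are good.

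\begin{lemma}\label{lem:power}
For every $n\geq1$ and every $\xi\in K$,
\begin{equation}\label{eq:level}
\sum_{(c,H)\in\cC_0}c\sum_{|\bk|=n,\ E_H(\bk)^f=\xi}\binom n\bk\bv^\bk E_H(\bk)=0 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $n$ and a positive integer $u\equiv1\pmod f$. We first prove that
\begin{equation}\label{eq:power}
\sum_{(c,H)\in\cC_0}c\,Z_H^{(u)}(n)=0 .
\end{equation}
We have $K\cap\Q(\mu_u)\subseteq\Q(\mu_f)\cap\Q(\mu_u)=\Q$. So some automorphism of $K(\mu_u)$ fixes $K$ and inverts $\mu_u$. By Chebotarev's theorem, infinitely many good primes satisfy $\ell\equiv-1\pmod u$. Take one of them. Since $u$ is odd, it is prime to $L=\ell-1$.

Consider $Z_\cC(h_0+nu\ell^e)$, which is zero for large $e$. As $e\to\infty$, the factor $(h_0+nu\ell^e)_h$ tends $\ell$-adically to $h_0!$ if $h=h_0$, and to $0$ if $h>h_0$. All values of all $Z_H$ lie in $\Z_\ell$. Lemma~\ref{lem:limit}(a) therefore gives
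\begin{equation}\label{eq:G}
\sum_{(c,H)\in\cC_0}c\,G_H(nu,1)=0 .
\end{equation}
This is an equation in the subfield $K(\mu_L)$ of $\Q_\ell$.

Let $u'$ and $\sigma$ be as in Lemma~\ref{lem:limit}(c). The field $K\cap\Q(\mu_L)$ lies in $\Q(\mu_{\gcd(f,L)})$, and $u'\equiv1$ modulo $\gcd(f,L)$. So $\sigma$ fixes this intersection, and it extends to an automorphism of $K(\mu_L)$ that fixes $K$. Applying the extension to (\ref{eq:G}) yields $\sum c\,G_H(n,u)=0$. By Lemma~\ref{lem:limit}(b), the left side of (\ref{eq:power}) is $0$ modulo $\ell$. It is an element of $K$ that does not depend on $\ell$, so (\ref{eq:power}) follows.

Now let $T_\xi$ be the left side of (\ref{eq:level}). Only finitely many $T_\xi$ can be non-zero. Equation (\ref{eq:power}) for $u=1+fj$ says that $\sum_\xi T_\xi\,\xi^j=0$ for all $j\geq0$. Vandermonde matrices are invertible, so every $T_\xi$ is zero.
\end{proof}

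\subsection{Separating the Patterns}

Lemma~\ref{lem:power} separates maps by one product of edge weights. On suitable domain sizes, this product reveals each of its factors.

\begin{lemma}\label{lem:digits}
$S(h_0,P)=0$ for every pattern $P$.
\end{lemma}
\begin{proof}
Let $P$ have size $m$. We may assume that it is the pattern of a map into some graph of $\cC_0$. Let $\ell$ be a good prime and $n=\sum_{s=1}^m\ell^{2^s}$. For $\varphi:[m]\to V$, let $\bk_\varphi$ be the vector whose $i$-th entry is $\sum_{s:\varphi(s)=i}\ell^{2^s}$. Different maps give different vectors. From
$$\Big(\sum_iX_i\Big)^n\equiv\prod_{s=1}^m\sum_iX_i^{\ell^{2^s}}\pmod\ell$$
we see that $\binom n\bk\equiv1$ if $\bk$ is one of the $\bk_\varphi$, and $\binom n\bk\equiv0$ otherwise. By Fermat's little theorem,
$$\bv^{\bk_\varphi}E_H(\bk_\varphi)\equiv\prod_sv_{\varphi(s)}\prod_{s,t}\rho_{\varphi(s)\varphi(t)}=\wt_H(\varphi)\pmod\ell .$$

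The numbers $\rho_{ij}^f$ of all the graphs generate a torsion-free group, because an element of $K$ whose $f$-th power is a root of unity lies in $\mu_f$. Identify this group with $\Z^d$, and let $g_{ij}\in\Z^d$ correspond to $\rho^f_{ij}$. Two edge weights agree modulo roots of unity exactly when their vectors $g_{ij}$ are equal. The number $E_H(\bk_\varphi)^f$ corresponds to
$$\sum_s\ell^{2^s+2^s}g_{\varphi(s)\varphi(s)}+\sum_{s<t}2\,\ell^{2^s+2^t}g_{\varphi(s)\varphi(t)} .$$
The exponents $2^s+2^t$ with $s\leq t$ are distinct. A sum of distinct powers of $\ell$, with integer coefficients of absolute value below $\ell$, vanishes only if all coefficients do. So let $\ell$ exceed four times the absolute value of every coordinate of every $g_{ij}$. Then two maps, possibly into different graphs, have the same value of $E_H(\bk_\varphi)^f$ if and only if they have the same pattern.

Let $\xi$ be the value that belongs to $P$. Reducing (\ref{eq:level}) modulo $\ell$ gives $S(h_0,P)\equiv0$. This holds for infinitely many $\ell$, so $S(h_0,P)=0$.
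\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:patterns}]
It remains to prove the ``only if'' part. Suppose first that the coefficients and weights are algebraic. By Lemma~\ref{lem:digits}, the pattern sums for $h_0$ vanish. So the terms with $h=h_0$ contribute nothing to $Z_\cC(n)$ for $n>h_0$. We remove them and repeat the argument.

In the general case, suppose that $S=S(h,P)\neq0$. Let $R$ be the ring generated by the coefficients, the weights, and the inverses of the edge weights. Let $\Lambda$ be the group generated by the edge weights, and let $M$ be the order of its torsion subgroup. The $M$-th powers in $\Lambda$ form a torsion-free group. By Section~\ref{sec:nt}, some homomorphism $\pi:R\to\overline\Q$ is injective on this group and has $\pi(S)\neq0$. For $\lambda\in\Lambda$, the number $\pi(\lambda)$ is then a root of unity exactly when $\lambda$ is. So applying $\pi$ to $\cC$ does not change which maps have equal patterns. We get an algebraic combination that vanishes for large $n$ and has the non-zero pattern sum $\pi(S)$, a contradiction.
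\end{proof}

\section{Canonical Forms}

Two cells are {\em twins} if their rows in the matrix $r$ are equal. A full cell graph is {\em reduced} if it has no twins and no vertex weight zero. An {\em isomorphism} is a bijection of cells that preserves all weights. We obtain the {\em canonical form} of a cell graph $H$ by the following rules, each of which preserves the counting sequence.
\begin{enumerate}
\item Replace $H$ by the combination from Lemma~\ref{lem:zeros}.
\item In any graph of the combination, merge two twins and add their vertex weights.
\item In any graph of the combination, delete a cell of weight zero.
\item Once all graphs are reduced, collect the terms that have the same $h$ and isomorphic graphs, and drop those whose coefficient is zero.
\end{enumerate}
We compare canonical forms up to isomorphism of the graphs and the order of the terms. For non-negative edge weights, the next theorem shows that these rules account for every identity, and also that the order of rules 2 and 3 is immaterial. The step from pattern sums to isomorphisms is in the spirit of \citet{Lov06}.

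\begin{theorem}\label{thm:canonical}
Let $H$ and $H'$ be cell graphs with complex vertex weights and non-negative real edge weights. Then $Z_H(n)=Z_{H'}(n)$ for all $n\geq1$ if and only if they have the same canonical form. In particular, this applies to the cell graphs of any two $\FO$ sentences with non-negative weights.
\end{theorem}
\begin{proof}
Only the ``only if'' part needs proof. Subtract the two canonical forms and apply rule 4. The resulting combination $\cC$ has $Z_\cC(n)=0$ for all $n\geq0$, and we must show that it has no terms.

Suppose that some term has a non-empty graph. Among such terms choose $(c_0,h,H_0)$ with the largest number of cells, and let $V_0$ be the set of these cells. Take any vector $\bk$ of positive integers indexed by $V_0$, and a map $\varphi$ that uses each cell $i$ exactly $k_i$ times. Let $\psi$ be a map with the same pattern into a graph $F$ of $\cC$. Positive reals that agree modulo roots of unity are equal, so $\varphi$ and $\psi$ have the same matrix of edge weights.

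If $\psi(s)=\psi(t)$, then rows $s$ and $t$ of this matrix agree. As $\varphi$ is onto and $H_0$ has no twins, this forces $\varphi(s)=\varphi(t)$. Since $F$ has at most $|V_0|$ cells, it follows that $\psi=\pi\circ\varphi$ for a bijection $\pi$ from $V_0$ to the cells of $F$ that preserves edge weights. Conversely, every such bijection gives a map with the same pattern. Theorem~\ref{thm:patterns}, after division by the common product of edge weights, gives
$$\sum_{(c,h,F)\in\cC}c\sum_\pi\prod_{i\in V_0}\big(w^F_{\pi(i)}\big)^{k_i}=0\qquad\text{for all }\bk\text{ with positive entries.}$$
The functions $\bk\mapsto\bz^\bk$ for distinct $\bz\in(\C^\times)^{V_0}$ are linearly independent on these vectors. The weight vector of $H_0$ occurs exactly when $\pi$ is an isomorphism, and by rule 4 this happens only in the chosen term. So $c_0\,|\mathrm{Aut}(H_0)|=0$, a contradiction.

Hence all graphs in $\cC$ are empty, and there is at most one term for each $h$. Such a term gives $Z_\cC(h)=c\,h!\neq0$, so there are none.
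\end{proof}

A reduced graph with positive edge weights is its own canonical form. Indeed, in Lemma~\ref{lem:zeros} we then have $A=\emptyset$, and the coefficients cancel unless $I=V$. Since $Z_H(n)$ is the weighted number of homomorphisms from the clique $K_n$ to $H$, we obtain the following.

\begin{corollary}\label{cor:cliques}
Two reduced cell graphs with positive edge weights are isomorphic if and only if they have the same homomorphism counts from all cliques.
\end{corollary}

For example, a stochastic block model with finitely many blocks and positive edge probabilities is determined, among such models and up to merging twin blocks, by its clique densities. For arbitrary graph limits, clique densities do not even force quasirandomness \citep{ST21}.

We can also justify comparing only an initial segment of two sequences, with a bound that does not depend on the weights.

\begin{corollary}
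There is a computable function $B$ with the following property. If $H$ and $H'$ have at most $p$ cells, real vertex weights and non-negative edge weights, and $Z_H(n)=Z_{H'}(n)$ for all $n\leq B(p)$, then $Z_H=Z_{H'}$.
\end{corollary}
\begin{proof}
Pad both graphs to $p$ cells with cells of weight zero. Each $Z_H(n)-Z_{H'}(n)$ is an integer polynomial in the weights, so a suitable bound exists by Hilbert's basis theorem. Canonical forms are computed and compared by ring operations and zero tests whose number is bounded in terms of $p$. Hence ``agreement for $n\leq B$ implies equal canonical forms'' is a first-order sentence about the real field. By Theorem~\ref{thm:canonical} it is true for some $B$, which we find using Tarski's decision procedure.
\end{proof}

\begin{example}
The sentence $\forall x\exists y\,R(x,y)$ has $(2^n-1)^n$ models. This is $Z_H(n)$ for the reduced graph with $\bw=(2,-1)$, $r_{11}=4$, $r_{12}=2$ and $r_{22}=1$. The four rules never create a negative vertex weight from non-negative weights. So no cell graph with non-negative weights, of any size, has this counting sequence. In this sense the negative weight in the Skolemization of \citet{VMD14} cannot be avoided.
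\end{example}

\begin{example}\label{ex:torsion}
The rules do not account for all relations once negative edge weights are allowed. With $\mathrm{i}^2=-1$, we have
$$(-1)^{\binom n2}=\tfrac{1-\mathrm{i}}2\,\mathrm{i}^n+\tfrac{1+\mathrm{i}}2\,(-\mathrm{i})^n,$$
a relation between three non-isomorphic graphs with one cell each. This is why patterns are taken modulo roots of unity.
\end{example}

\section{Deciding Equality}

\subsection{Complex Weights}

To cover relations like the one in Example~\ref{ex:torsion}, we bound the size of the patterns that have to be checked. Here $K$ is a number field and $\mathbb F=K(X_1,\dots,X_d)$ is a field of rational functions, with $d=0$ allowed.

\begin{lemma}\label{lem:finite}
Let $\cC$ be a combination over $\mathbb F$ with $T$ terms, whose graphs have at most $p$ cells. Let $M$ be the number of roots of unity in $K$, and let $D=T(2M+1)^p$. If the pattern sums vanish for all patterns of size at most $pD$, then they all vanish.
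\end{lemma}
\begin{proof}
Permuting the positions does not change a pattern sum. Up to such a permutation, the pattern of any map has the form $P(U,\bk)$. Here $U$ is a $b\times b$ pattern with $b\leq p$, and its $i$-th position is repeated $k_i\geq1$ times to form the $i$-th block. Fix $h$ and $U$.

The group generated by the edge weights is the direct product of a subgroup of $\mu_M$ and a free abelian group. Factor each edge weight accordingly. The free factor is determined by the class of the weight modulo roots of unity. So the free factors contribute the same non-zero number $\gamma(\bk)$ to the weight of every map with pattern $P(U,\bk)$.

For a map into $H$, let $m_{ij}$ be the number of positions of block $i$ that are sent to cell $j$. Whether the map has pattern $P(U,\bk)$ depends only on which $m_{ij}$ are zero. The product of the root-of-unity factors depends only on the $m_{ij}$ modulo $2M$. So there are $2M$-simple functions $g_H$, independent of $\bk$, such that
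$$\frac{S(h,P(U,\bk))}{\gamma(\bk)}=\sum_{(c,h,H)\in\cC}c\sum_{|\bm_1|=k_1,\dots,|\bm_b|=k_b}g_H(\bm_1,\dots,\bm_b)\prod_{i=1}^b\binom{k_i}{\bm_i}\bw^{\bm_i}.$$
By Section~\ref{sec:dft}, the right side is a linear combination of the products $\prod_i\langle\bw,\bz_i\rangle^{k_i}$, where $\bw$ is the weight vector of a graph of $\cC$ and the entries of $\bz_i$ are in $\{0\}\cup\mu_{2M}$. As a function of one $k_i$, it is thus a combination of at most $D$ geometric sequences. If it vanishes for $k_i=1,\dots,D$, it vanishes for all $k_i\geq1$. It vanishes on $[D]^b$ by assumption, and we extend this one coordinate at a time.
\end{proof}

\begin{theorem}\label{thm:decide}
Given $K$, sentences $\Gamma_1,\dots,\Gamma_k$ of $\FOmod$ with weights in $\mathbb F$, and a polynomial $Q$ over $\mathbb F$, it is decidable whether
$$Q\big(\WFOMC(\Gamma_1,n),\dots,\WFOMC(\Gamma_k,n)\big)=0$$
holds for all $n\geq1$. It is also decidable whether it holds for all sufficiently large $n$.
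\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cells}, adjoining the required roots of unity to $K$. A product $Z_H(n)Z_{H'}(n)$ is the counting sequence of the graph on $V\times V'$ whose weights are the products of the weights of $H$ and $H'$. The constant $1$ is the counting sequence of a single cell with weights $1$. So by Lemma~\ref{lem:zeros}, the left side equals $Z_\cC(n)$ for a computable combination $\cC$.

The field $\mathbb F$ embeds into $\C$, so Theorem~\ref{thm:patterns} applies. Two edge weights agree modulo roots of unity exactly when their $M$-th powers are equal. We can therefore compute the finitely many pattern sums of Lemma~\ref{lem:finite}, which decides whether $Z_\cC(n)=0$ for all large $n$. If so, only the values of $n$ up to the largest $h$ remain, and we check them directly.
\end{proof}

\subsection{Count Distributions}

\begin{corollary}\label{cor:mln}
Let $\Phi$ and $\Phi'$ be 2-variable MLNs in which each weight is rational, the logarithm of a positive algebraic number, or $+\infty$. Let $\Psi$ and $\Psi'$ be lists of $\FO$ formulas of the same length. It is decidable whether $q_{\Psi,\Phi}=q_{\Psi',\Phi'}$ on every domain on which both MLNs are defined.
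\end{corollary}
\begin{proof}
Let $W(n;\mathbf X)$ be the sum, over all worlds, of the unnormalized probability under $\Phi$ times $\prod_jX_j^{N(\beta_j,\omega)}$. Define $W'$ likewise. As in \citet{Kuz20}, where the $X_j$ are roots of unity, we name each formula that has free variables by a new predicate of weight $e^\theta$ or $X_j$. For sentences we split into cases. This writes $W$ and $W'$ as linear combinations of weighted model counts.

Let $b$ be a common denominator of the rational weights. Since $e^{1/b}$ is transcendental, it can be treated as one more indeterminate. The distributions agree exactly when
$$W(n;\mathbf X)\,W'(n;\mathbf 1)=W'(n;\mathbf X)\,W(n;\mathbf 1),$$
and both sides are zero when one of the MLNs is undefined. Theorem~\ref{thm:decide} decides this identity.
\end{proof}

In the same way one can decide, for such an MLN, whether an $\FO$ query has a given rational probability on all domains, or whether two such queries are independent on all domains.

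\subsection{Complexity}

A language is in $\CEXP$ if there are two non-deterministic machines, running in time $2^{\mathrm{poly}}$, that have equally many accepting runs exactly on the words of the language.

\begin{theorem}\label{thm:complexity}
Deciding whether two $\FO$ sentences have the same number of models on $[n]$ for all $n\geq1$ is $\CEXP$-complete under polynomial-time reductions.
\end{theorem}
\begin{proof}
{\em Membership.} Lemma~\ref{lem:cells} gives two cell graphs of exponential size, with integer weights and non-negative edge weights. Apply rules 1--3 to both and negate the coefficients of the second. Each resulting term $(c_\iota,h_\iota,H_\iota)$ has an index $\iota$ of exponential length, consisting of a side and the sets $A,I,J$, and is computable from $\iota$ in exponential time. Consider
$$\sum_{\iota,\iota':\ h_\iota=h_{\iota'}}c_\iota\,c_{\iota'}\cdot\#\{\text{isomorphisms }H_\iota\to H_{\iota'}\}.$$
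Each class of terms collected by rule 4 contributes $|\mathrm{Aut}|\cdot(\sum c_\iota)^2$. By Theorem~\ref{thm:canonical}, the total is zero exactly when the counts agree for all $n$. The total is a sum of exponential-time computable integers over exponentially long strings, each describing $\iota$, $\iota'$ and a bijection. Such a sum is the difference of the numbers of accepting runs of two exponential-time machines \citep[cf.][]{FFK94}.

{\em Hardness.} We use the standard exponential grid \citep{Fur84}. Given two machines and an input, choose $m$ of polynomial size so that the accepting runs of each machine correspond bijectively to the tilings of a $2^m\times2^m$ square with the usual boundary conditions. Let $2m$ unary predicates give each element an address in the square. Adjacency of addresses is expressed by quantifier-free formulas of polynomial size. We require that elements with equal addresses are equal, and that every element has a cyclic successor in each of the two directions. Then every address occurs exactly once. Further unary predicates assign one tile to each element, subject to the tiling conditions. The sentence has no models unless $n=4^m$, and then it has $n!$ models per accepting run. So the two sentences have the same counts exactly when the machines have equally many accepting runs.
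\end{proof}

\section{Cardinality and Function Constraints}

\citet{Kuz20} replaces a function constraint on $R$ by the sentence $\forall x\exists y\,R(x,y)$ and the cardinality constraint $|R|=|\Delta|$. One might hope to extend Theorem~\ref{thm:decide} first to such constraints and then to functions. A simple encoding of Hilbert's tenth problem, similar to that of \citet{Bed21} for percentage quantifiers, shows that the first step is impossible.

\begin{proposition}\label{prop:cardinality}
For $\FO$ sentences with finitely many constraints of the form $|R|=|\Delta|$, it is undecidable whether the number of models is zero for all $n$.
\end{proposition}
\begin{proof}
Solvability over $\N$ is undecidable for systems of equations $z_az_b=z_c$, $z_a+z_b=z_c$ and $z_a=1$. By introducing copies of variables we may assume $a\neq b$. Represent the $z_a$ by the sizes of pairwise disjoint unary predicates $P_a$, and let $O$ be a singleton disjoint from them. Each equation then has the form $|A|\,|B|=|C|$ with $A$ and $B$ disjoint: take $(A,B,C)$ to be $(P_a,P_b,P_c)$, $(O,P_a\cup P_b,P_c)$ or $(O,P_a,O)$. For each equation define a new relation by
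$$R(x,y)\Leftrightarrow(A(x)\wedge B(y))\vee(x=y\wedge\neg C(x)).$$
Then $|R|=|A|\,|B|+|\Delta|-|C|$, so $|R|=|\Delta|$ expresses the equation. There is a model on some domain exactly when the system is solvable.
\end{proof}

\section{Conclusions}

We have shown that equality of $\FO$ counting sequences is decidable, and that for non-negative weights it always has an elementary explanation. Two questions remain. The first is whether equality is decidable with function constraints, or more generally with counting quantifiers. Proposition~\ref{prop:cardinality} does not settle this, because its relations need not be functions. Our method does not settle it either: functions bring in identities such as $\sum_k(-1)^{n-k}\binom nk k^n=n!$, and the sequence $n!$ tends to zero $\ell$-adically for every $\ell$. The second question is how many initial terms have to be compared. Our bound $B(p)$ is computable, but we do not know whether it can be taken polynomial in $p$.

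\begin{thebibliography}{99}

\bibitem[Beame et~al.(2015)]{Bea15}
P.~Beame, G.~Van den Broeck, E.~Gribkoff and D.~Suciu. Symmetric weighted first-order model counting. In {\em PODS}, 2015.

\bibitem[Bednarczyk et~al.(2021)]{Bed21}
B.~Bednarczyk, M.~Or{\l}owska, A.~Pacanowska and T.~Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. arXiv:2106.15250, 2021.

\bibitem[Blatter and Specker(1981)]{BS81}
C.~Blatter and E.~Specker. Le nombre de structures finies d'une th\'eorie \`a caract\`ere fini. {\em Sciences Math\'ematiques, Fonds National de la Recherche Scientifique, Bruxelles}, 1981.

\bibitem[B\"oker et~al.(2019)]{BCGR19}
J.~B\"oker, Y.~Chen, M.~Grohe and G.~Rattan. The complexity of homomorphism indistinguishability. In {\em MFCS}, 2019.

\bibitem[Cai and Govorov(2021)]{CG21}
J.-Y.~Cai and A.~Govorov. On a theorem of Lov\'asz that $\hom(\cdot,H)$ determines the isomorphism type of $H$. {\em ACM Transactions on Computation Theory}, 13, 2021.

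\bibitem[Corvaja and Zannier(2002)]{CZ02}
P.~Corvaja and U.~Zannier. Finiteness of integral values for the ratio of two linear recurrences. {\em Inventiones Mathematicae}, 149, 2002.

\bibitem[Fenner et~al.(1994)]{FFK94}
S.~Fenner, L.~Fortnow and S.~Kurtz. Gap-definable counting classes. {\em Journal of Computer and System Sciences}, 48, 1994.

\bibitem[F\"urer(1984)]{Fur84}
M.~F\"urer. The computational complexity of the unconstrained limited domino problem (with implications for logical decision problems). In {\em Logic and Machines}, LNCS 171, 1984.

\bibitem[Kuusisto and Lutz(2018)]{KL18}
A.~Kuusisto and C.~Lutz. Weighted model counting beyond two-variable logic. In {\em LICS}, 2018.

\bibitem[Ku\v{z}elka(2020)]{Kuz20}
O.~Ku\v{z}elka. Lifted inference in 2-variable Markov logic networks with function and cardinality constraints using discrete Fourier transform. arXiv:2006.03432, 2020.

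\bibitem[Ku\v{z}elka(2021)]{Kuz21}
O.~Ku\v{z}elka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. {\em Journal of Artificial Intelligence Research}, 70, 2021.

\bibitem[Lov\'asz(2006)]{Lov06}
L.~Lov\'asz. The rank of connection matrices and the dimension of graph algebras. {\em European Journal of Combinatorics}, 27, 2006.

\bibitem[Richardson and Domingos(2006)]{RD06}
M.~Richardson and P.~Domingos. Markov logic networks. {\em Machine Learning}, 62, 2006.

\bibitem[Rumely(1988)]{Rum88}
R.~Rumely. Notes on van der Poorten's proof of the Hadamard quotient theorem. In {\em S\'eminaire de Th\'eorie des Nombres, Paris 1986--87}. Birkh\"auser, 1988.

\bibitem[Shapira and Tyomkyn(2021)]{ST21}
A.~Shapira and M.~Tyomkyn. Quasirandom graphs and the pantograph equation. {\em American Mathematical Monthly}, 128, 2021.

\bibitem[Sun et~al.(2026)]{Sun26}
S.~Sun, A.~Klipfel, O.~Ku\v{z}elka, Y.~Wang and Y.~Chang. A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers. arXiv:2605.03391, 2026.

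\bibitem[Svato\v{s} et~al.(2023)]{Sva23}
M.~Svato\v{s}, P.~Jung, J.~T\'oth, Y.~Wang and O.~Ku\v{z}elka. On discovering interesting combinatorial integer sequences. In {\em IJCAI}, 2023.

\bibitem[van Bremen and Ku\v{z}elka(2021)]{vBK21}
T.~van Bremen and O.~Ku\v{z}elka. Faster lifting for two-variable logic using cell graphs. In {\em UAI}, 2021.

\bibitem[Van den Broeck(2011)]{VdB11}
G.~Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In {\em NIPS}, 2011.

\bibitem[Van den Broeck et~al.(2014)]{VMD14}
G.~Van den Broeck, W.~Meert and A.~Darwiche. Skolemization for weighted first-order model counting. In {\em KR}, 2014.

\bibitem[Washington(1997)]{Was97}
L.~C.~Washington. {\em Introduction to Cyclotomic Fields}. Second edition, Springer, 1997.

\end{thebibliography}

\end{document}
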